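# A Staircase Law for Spoofing Blind Tabular Watermarks That Survive Feature Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

A tabular watermark should remain detectable when a user keeps only some rows and columns, and it should be hard to copy onto other data. We study how far these goals are compatible. Our tables have $d$ columns, $b$ bins per cell, and independent rows from a known spread distribution (bounded conditional densities suffice). A scheme may move each cell by a constant number of bins. Its detector holds a key but not the data, and must recognize $m$ rows of $k$ random columns.

Fix $1\le t\le k$, and let $b$ be even and at least a sufficiently large power of $md$. For $d^{t-1}\ll m\ll d^t/\log d$, we prove that the largest table that can be released without letting a computationally unbounded forger watermark fresh data has $b^t$ rows, up to a factor polynomial in $md$. The upper bound is one attack that works against every such scheme. The lower bound is a majority-vote watermark. We also show that access to a stateless detector allows spoofing with a number of queries independent of $b$. The main tool is a metric entropy bound for the marginals of spread distributions.

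## 1 Introduction

Synthetic tables are rarely used whole. An analyst selects a few features, samples some records and rounds the values, and a useful watermark must be visible in what remains. The watermark must also be hard to imitate. If any recipient can stamp it onto a new table, a positive detection says nothing about origin.

Ngo et al. (2026) bring these two requirements together. They watermark pairs of columns and analyze how many pairs survive feature selection. Their experiments show that an attack which spoofs the cell-by-cell watermark of He et al. (2024) fails against pairs. They also bound the number of queries that suffice to learn their detector, and propose capping queries well below that bound.

These results concern particular schemes and attacks. They suggest that tying more columns together makes a watermark harder to steal and easier to lose. They do not say whether a better design could avoid this conflict. For instance, it is easy to make *every* pair of cells in a row satisfy a secret relation. We show that the conflict is unavoidable and find its exponent.

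### 1.1 Our Contributions

We consider all schemes that move each cell by at most $r$ bins and are *blind*, meaning that the detector's key is independent of the data. The key may have any length, and the embedder may process the whole table jointly. Rows are independent draws from a known distribution that is spread in the sense of Assumption 3.1.

**The staircase law.** Let $N^*$ be the largest number of rows that can be released safely against an unbounded forger, when the watermark must be detected from $m$ rows of $k$ uniformly chosen columns. Fix $k$, $r$ and the spread constant, and let $b$ be even and large. Corollary 4.3 gives:

| Rows available to the detector | $N^*$, up to $\mathrm{poly}(md)$ |
|---|---|
| $1\ll m\ll d/\log d$ | $b$ |
| $d\ll m\ll d^2/\log d$ | $b^2$ |
| $\vdots$ | $\vdots$ |
| $d^{k-1}\ll m$ | $b^k$ |

Each additional power of $b$ in security costs a factor of about $d$ in the rows needed for detection. On the first step, no scheme has a better exponent than a cell-by-cell watermark.

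**A universal attack and a matching scheme.** The attack (Theorem 4.2) needs no knowledge of the scheme and makes no queries, but it is not efficient. The matching scheme (Theorem 4.1) changes one bit per cell and is detectable from any fixed set of $k$ columns.

**Decoding with queries.** If a forger can submit rows to a row-wise embedder, the same exponent is attained in time independent of the key length, though exponential in $d$ (Theorem 4.5). If it can query a stateless detector, then for fixed $k$ and $r$ it needs only $O(m^3)$ queries and $O(m^5\log b)$ released rows (Theorem 4.6).

## 2 Related Work

Keyed changes to low-order bits of a database go back to Agrawal and Kiernan (2002). He et al. (2024), Zheng et al. (2024) and Ngo et al. (2026) adapt red/green lists to tables. The last of these is the closest work to ours. More recent schemes address detection from few rows (Cui and Bi, 2026) and survival under retraining (Che et al., 2026).

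Measuring security by the number of observed watermarked objects is classical (Cayre et al., 2005). For language models, a wider hash context is known to hinder stealing and weaken robustness (Kirchenbauer et al., 2023; Jovanović et al., 2024), and Pang et al. (2024) study related trade-offs. Those findings concern specific families of schemes. The general impossibility theorem of Zhang et al. (2024) concerns removal. Lin et al. (2026) construct text watermarks that are unforgeable and robust to substitutions. Attacks through a detector oracle go back to Cox and Linnartz (1998). We know of no earlier scheme-independent characterization of the trade-off studied here.

Our proofs borrow several ideas:

- Predicting a function from sets with small intersections is the reconstruction argument of Nisan and Wigderson (1994). Trevisan (2001) used it for compression and Carmosino et al. (2016) for learning.
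- We plant a spread sample among random points, as in Mossel et al. (2022), and combine predictors by greedy mixing, as in Li and Barron (1999).
- Lemma C.1 follows the minimax proof of the dense model theorem (Reingold et al., 2008). Lemma C.2 follows the testing approach of Birgé (1983), with the statistic of Suresh (2021).
- Majority encoding is a standard random access code (Ambainis et al., 2009). Our detector attack resembles the online tampering of Etesami et al. (2020).

Correlation rounding (see Jain et al., 2019) approximates typical marginals by mixtures of product measures. Theorem 4.4 instead bounds their description length at each of the finer accuracies $d^{-t}$.

## 3 Notation and Algorithms

### 3.1 Notation

Cells are identified with their bins, so a row lies in $\Omega^d$, where $\Omega=\{0,\dots,b-1\}$ and $b,d\ge2$. A detector that reads only bins is unaffected by truncation to this precision. Logarithms are natural.

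For a law $\mu$ on rows, $\mu(g)$ is the mean of $g$ and $\mu_T$ is the marginal on $T\subseteq[d]$. We identify $\mu_T$ with its density $f_T=b^{|T|}\mu_T$, and write $\langle\cdot\rangle$ for the uniform average. The law is **$L$-spread** if $f_T\le L^{|T|}$ for every $T\subseteq[d]$. The empirical law of the rows of a table $\mathbf Y$ is $\nu_{\mathbf Y}$.

Feature selection keeps a $k$-subset $S\subseteq[d]$ drawn from a law $\sigma$, independently of the key and the table. Its overlap probability is
$$\rho_t=\max_{S\in\operatorname{supp}\sigma}\ \Pr_{S'\sim\sigma}\big[|S\cap S'|>t\big].$$
Always $\rho_k=0$. For uniform $\sigma$, a union bound gives $\rho_t\le(k^2/d)^{t+1}$.

For nonnegative functions, and for families of them indexed by $S$, let
$$h(f,p)^2=\big\langle(\sqrt f-\sqrt p)^2\big\rangle,\qquad H(f,p)^2=\mathbb E_{S\sim\sigma}\,h(f_S,p_S)^2 .$$
Both satisfy the triangle inequality. We use the standard Hellinger bound
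$$\mathrm{TV}(\mu^{\otimes m},\mu'^{\otimes m})\le\sqrt m\,h(\mu,\mu').\tag{1}$$

### 3.2 Schemes and forgers

A **scheme of fidelity $r$**, for an integer $r\ge1$, has three parts:

- A random key $K$, independent of the input table $\mathbf X\in\Omega^{N\times d}$.
- An embedder, which is any randomized map from $(K,\mathbf X)$ to a table $\mathbf Y$ with $\|\mathbf Y-\mathbf X\|_\infty\le r$.
- A detector, which accepts an $m\times k$ table $\mathbf z$ on columns $S$ with probability $D_K(S,\mathbf z)$.

An **extract** of $\mathbf Y$ consists of $m\le N$ rows sampled without replacement and restricted to $S\sim\sigma$. The **detection probability** is the probability that an extract is accepted.

A **forger** first observes $\mathbf Y$. It then receives $S\sim\sigma$ and a fresh unwatermarked table $\mathbf X'$ with $m$ rows. It must output a table within $\ell_\infty$-distance $r$ of $\mathbf X'_S$. Its **spoofing probability** is the probability that this output is accepted. Unless stated otherwise, forgers make no queries and have unbounded computation.

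**Assumption 3.1.** The rows of $\mathbf X$ and $\mathbf X'$ are independent draws from a publicly known $\kappa$-spread law $P$.

Put $q=2r+1$ and $L=\kappa q$. Let $\Gamma$ be the polytope of laws of rows $Y$ that can be coupled with $X\sim P$ so that $\|Y-X\|_\infty\le r$. Every member of $\Gamma$ is $L$-spread, since a value of $Y_T$ is compatible with at most $q^{|T|}$ values of $X_T$.

**Notes on the assumptions.** Columns may be dependent. Assumption 3.1 holds whenever each cell, given all the others, puts mass at most $\kappa/b$ on every bin. It also holds for the binned fractional parts of a Gaussian vector with covariance at least $s^2I$, with $\kappa=1+1/(s\sqrt{2\pi})$.

Some such condition is needed. If any $k$ columns determine the leading digits of the whole row, as in a Reed–Solomon code, a scheme can hash the whole row and feature selection costs nothing. Blindness is needed too, since a detector that stores the released table can look rows up.

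### 3.3 A majority algorithm for watermarking

Let $b$ be even and $1\le t\le k$. Write $\bar x=\lfloor x/2\rfloor$ coordinatewise. Changing the last bit of a cell leaves $\bar x$ unchanged.

> **Algorithm 1: Majority watermark of order $t$**
>
> *Key.* Independent uniform signs $\xi(j,T,a)$, one for each $t$-set $T\subseteq[d]$, each $j\in T$ and each $a\in\{0,\dots,b/2-1\}^T$.
>
> *Embedding.* In each row $x$, reset the last bit of each cell $j$ so that $(-1)^{y_j}$ is the majority of the votes $\xi(j,T,\bar x_T)$ over $T\ni j$. Ties go to $+1$.
>
> *Detection.* For each row $y$ of the extract, each $t$-set $T\subseteq S$ and each $j\in T$, form the term $(-1)^{y_j}\xi(j,T,\bar y_T)$. Skip a term if its key entry has already been used. Let $V$ be the number of terms and $Z$ their sum. Accept if $Z\ge\sqrt{2V\log(1/\alpha)}$.

For $t=2$, every column is keyed by all the other columns. In the scheme of Ngo et al., each watermarked column has a single partner.

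## 4 Properties of Watermarks That Survive Feature Selection

We state the results here and prove them in the appendices.

### 4.1 Fidelity, detection and robustness

**Theorem 4.1 (Majority watermark).** *Suppose that Assumption 3.1 holds, $b$ is even, $1\le t\le k$, $\alpha\in(0,1)$, and*
$$mk\binom{k-1}{t-1}\ge96\binom{d-1}{t-1}\log\frac1\alpha .$$
*Let $\eta=mN(2dL/b)^t$. Algorithm 1 has fidelity $1$ and the following properties.*

*(a) A table independent of the key is accepted with probability at most $\alpha$.*

*(b) For every fixed $k$-set $S$, an extract on $S$ is accepted with probability at least $1-\alpha-\eta$.*

*(c) Every forger has spoofing probability at most $\alpha+\eta$. This holds even if it chooses the $N$ input rows adaptively before receiving $\mathbf X'$, and chooses $S$ afterwards.*

For fixed $k$ and $\alpha$, detection thus needs $O(d^{t-1})$ rows, and spoofing needs $b^t/\mathrm{poly}(mdL)$ rows.

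### 4.2 Spoofing from released rows

Our main theorem shows that no scheme has a better exponent.

**Theorem 4.2 (Universal spoofing).** *There is an absolute constant $C$ with the following property. Suppose that Assumption 3.1 holds. Let $1\le t\le k$, $\delta\in(0,1)$ and $\Lambda=mdL/\delta$. Assume that*
$$C\rho_t\,md\log\Lambda\le\delta^2\tag{2}$$
*and $N\ge b^t\Lambda^{Ck}$. Then there is one forger whose spoofing probability, against every scheme of fidelity $r$, is within $\delta$ of that scheme's detection probability.*

The forger uses $\mathbf Y$ to build its own row-wise embedder. It can therefore stamp full tables of any length without knowing $S$. The law $\sigma$ is arbitrary, so selection weighted by fixed feature importances is included.

Let $N^*$ be the largest $N$ for which some scheme of fidelity $r$ has detection probability at least $0.9$, while every forger has spoofing probability at most $0.1$.

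**Corollary 4.3 (Staircase law).** *Suppose that Assumption 3.1 holds and $\sigma$ is uniform. There are $c_0,C_0>0$, depending only on $k,r,\kappa$, such that the following holds. Let $1\le t\le k$ and $m\ge C_0d^{t-1}$. If $t<k$, assume also that $m\le c_0d^t/\log d$. Then, for even $b\ge(md)^{C_0}$,*
$$b^t(md)^{-C_0}\le N^*\le b^t(md)^{C_0}.$$

A single $k$-column marginal has about $b^k$ parameters, so a forger with $b^t$ rows cannot estimate it bin by bin. The next theorem shows that the marginals of one spread law have a much shorter joint description, up to a small average error.

**Theorem 4.4 (Marginals of spread laws).** *Let $L\ge1$ and $1\le t\le k$, and let $n\ge2$ be an integer with $n\rho_t\le1/2$. Put*
$$w=\lceil8n^2dL\rceil,\qquad \varepsilon^2=\frac{96\,d\log w}{n}.$$

*(a) There is a randomized algorithm that reads at most $b^tw^{7k}$ values of a family of functions $(F_S)$ and outputs densities $(p_S)$. The locations it reads depend only on its coins. Whenever $(f_S)$ are the marginal densities of an $L$-spread law and*
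$$f_S+1/n\le F_S\le f_S+2/n\quad\text{for all }S,\tag{3}$$
*its output satisfies $\mathbb E\,H(f,p)^2\le\varepsilon^2/8$.*

*(b) There is a set $\mathcal N$ of $L$-spread laws with $\log|\mathcal N|\le b^tw^{8k}$ such that every $L$-spread law is within $H$-distance $\varepsilon$ of a member of $\mathcal N$.*

For uniform $\sigma$ and fixed $k,L$, we may take $n$ of order $d^{t+1}$. This gives $\varepsilon^2=O(d^{-t}\log d)$.

The intuition is that a spread row behaves like a choice of one entry from each of $d$ short random lists. It therefore has only $d\log w$ nats of freedom, too little to satisfy many more than $d$ unrelated constraints. If it is noticeably biased on $n\gg d$ column sets, the bias on one set must be predictable from the biases on the others. When the sets meet in at most $t$ columns, that prediction needs only tables of about $b^t$ entries.

### 4.3 Decoding with queries

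An embedder is **row-wise** if it applies the same keyed randomized map independently to each row. When such an embedder is offered as a service, Theorem 4.4(a) gives an explicit attack.

**Theorem 4.5 (Embedder queries).** *Suppose that Assumption 3.1 and condition (2) hold and that the embedder is row-wise. There is a forger that submits at most $b^t\Lambda^{O(k)}\log b$ rows, nonadaptively and before seeing $\mathbf X'$, whose spoofing probability is at least the detection probability minus $\delta$. It runs in time $(b^k\Lambda^d)^{O(1)}$, given the marginals $P_S$, a sampler for $\sigma$, and samplers for $P$ conditioned on $X_S$.*

This time does not depend on the key length. It is polynomial in $b$ when $k$ is fixed and $d\log\Lambda=O(\log b)$. In that regime, cryptographic hashing cannot raise the exponent against such forgers.

Detector access is more damaging. Here each query $(S,\mathbf z)$ returns an independent bit with mean $D_K(S,\mathbf z)$, so the detector is stateless.

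**Theorem 4.6 (Detector queries).** *Let the rows of $\mathbf X$ and $\mathbf X'$ be i.i.d. from any law, which need be neither spread nor known. Let $\delta\in(0,1)$ and $N\ge Cm^5k^2\delta^{-4}\log q\log b$, where $C$ is an absolute constant. There is a forger that, after receiving $\mathbf X'$, makes at most*
$$3m^3kq^k\delta^{-2}\log q$$
*detector queries. Against every scheme of fidelity $r$, its spoofing probability is at least the detection probability minus $\delta$. Its running time is polynomial in its input size and the number of queries.*

For fixed $m,k,r$ and a release of this size, no query cap that grows without bound in $b$ is safe.

## 5 Discussion and Future Work

For blind schemes with bounded distortion on spread data, the number of rows needed for detection determines the security exponent, apart from a logarithmic window at each step. Majority voting attains every step.

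The results have limits. The factor $(md)^{C_0}$ is large, so the staircase describes high-precision data and gives no practical attack at $b=1000$. The forged tables come from the same distribution as the genuine ones. They are guaranteed to pass only on extracts, since a detector given a complete table could also check a fragile signature.

It remains open whether the logarithmic windows can be closed, and what the law is for efficient forgers that make no queries. It is also open how much a stateful detector can improve on Theorem 4.6.

## A Proofs for the Majority Watermark

**Proof of Theorem 4.1.** Only last bits change, so the fidelity is $1$. Write $I=\binom{k-1}{t-1}$ and $J=\binom{d-1}{t-1}$.

(a) Given the table, $Z$ is a sum of $V$ distinct key signs with fixed coefficients $\pm1$. Hoeffding's inequality gives the claim.

(b) Two of the $m$ rows have the same $\bar x_T$ for some $t$-set $T\subseteq[d]$ with probability at most $m^2\binom dt(2\kappa/b)^t\le\eta$. Condition on rows with no such collision. Then $V=mkI$, and $Z$ is a sum of $mk$ independent copies of $U\Sigma$. Here $U$ is the majority of $J$ independent signs and $\Sigma$ is the sum of $I$ of them.

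By the fourth moment bound, a sum of $J$ signs has mean absolute value at least $\sqrt{J/3}$. By symmetry among the votes, $\mathbb E[U\Sigma]\ge Ia$, where $a=(3J)^{-1/2}$. Take $\theta=a/8$, so that $\theta^2I\le1$. Since $e^x\le1+x+2(\cosh x-1)$,
$$\mathbb E\,e^{-\theta U\Sigma}\le1-\theta Ia+2(e^{\theta^2I/2}-1)\le e^{-\theta Ia+2\theta^2I}.$$
The hypothesis says that $Va^2\ge32\log(1/\alpha)$. Hence
$$\Pr[Z\le Va/2]\le e^{-Va^2/32}\le\alpha,$$
and $Va/2$ exceeds the acceptance threshold.

(c) Call a key entry *touched* if it was read while embedding the $N$ rows. Given the forger's view and all touched entries, the other entries remain independent uniform signs.

The detector can read a touched entry only if, for some row $x'$ of $\mathbf X'$, some embedded row $x$ and some $t$-set $T$, the point $x'_T$ is within distance $r$ of $\{y_T:\bar y_T=\bar x_T\}$. This has probability at most
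$$mN\binom dt\big((2r+2)\kappa/b\big)^t\le\eta.$$
Otherwise the argument of (a) applies conditionally. ∎

## B Proofs for Marginals of Spread Laws

**Proof of Theorem 4.4(a).** Let $\mu$ be the $L$-spread law, and put $\gamma=1/n$. Note that $w\ge16n^2\ge64$, and that (3) gives $\gamma\le F_S\le2w^k$ and $\langle F_S\rangle\le1+2\gamma\le2$.

The algorithm maintains densities $p_S\le w^k$. For the current family $p$, set
$$R_S=\frac{F_S}{p_S+\gamma}\in\Big[\frac1{2nw^k},\,2nw^k\Big].$$

View an array $A\in\Omega^{d\times w}$ as one list of $w$ values per column. For $u\in[w]^d$, let $A[u]=(A_{j,u_j})_{j\le d}$. Draw $S_1,\dots,S_n$ independently from $\sigma$. Call $i$ *clean* if $|S_i\cap S_l|\le t$ for all $l<i$. Given $S_i$, this has probability at least $1-n\rho_t\ge1/2$. Define
$$W_i(A)=w^{-d}\sum_{u\in[w]^d}\ \prod_{l\le i,\ l\text{ clean}}R_{S_l}\big(A[u]_{S_l}\big),\qquad W_0=1 .$$

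**Step 1: a poor estimate makes $W_n$ large.** We claim that, for uniform $A$,
$$\mathbb E\log W_n(A)\ge\frac n4H(f,p)^2-2-2d\log w.\tag{4}$$

Form a planted array $A^*$, independent of the sets, as follows. Draw $Y\sim\mu$ and a uniform $u^*$, set $A^*[u^*]=Y$, and fill the other entries uniformly. Its density is $w^{-d}\sum_uf_{[d]}(A[u])$.

Let $u,u'$ be independent and uniform, and let $T=\{j:u_j=u'_j\}$. The second moment of the planted density is
$$\mathbb E_T\langle f_T^2\rangle\le\mathbb E_T\,L^{|T|}=\Big(1+\frac{L-1}w\Big)^d\le e^{dL/w}.$$
By Jensen's inequality, the relative entropy of $A^*$ from $A$ is at most $dL/w$. Pinsker's inequality then gives
$$\mathrm{TV}(A^*,A)\le\sqrt{dL/(2w)}\le1/(4n).$$
Also $|\log W_n|\le n\log(2nw^k)\le2nd\log w$. Therefore
$$\mathbb E\log W_n(A)\ge\mathbb E\log W_n(A^*)-d\log w .$$

Keeping only the term $u=u^*$ gives
$$\mathbb E\log W_n(A^*)\ge-d\log w+\mathbb E\sum_{i\text{ clean}}\langle f_{S_i}\log R_{S_i}\rangle .$$
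Using $F_S\ge f_S$ and $\log x\ge2(1-x^{-1/2})$, we obtain
$$\langle f_S\log R_S\rangle\ge2-2\big\langle\sqrt{f_S(p_S+\gamma)}\big\rangle=h(f_S,p_S+\gamma)^2-\gamma\ge\tfrac12h(f_S,p_S)^2-2\gamma .$$
The last step uses the triangle inequality and $h(p_S,p_S+\gamma)^2\le\gamma$. Summing over clean indices proves (4).

**Step 2: a predictor that reads few values.** Draw $i$ uniformly from $[n]$, together with $S_1,\dots,S_{i-1}$ and a uniform array $A$. From these coins we define a density $\psi_S$ for every $S$.

If $|S\cap S_l|>t$ for some $l<i$, put $\psi_S=p_S$. Otherwise, for $z\in\Omega^S$, let $A^z$ be the array obtained by adding $z_j$ modulo $b$ to every entry of list $j$, for each $j\in S$. Choose $z$ uniformly, and then choose $u$ with probability proportional to
$$\prod_{l<i,\ l\text{ clean}}R_{S_l}\big(A^z[u]_{S_l}\big).$$
Let $\psi_S$ be the density of $A^z[u]_S$. For each $u_S$, exactly one $z$ produces a given output, so $\psi_S\le w^k$.

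Computing $\psi_S$ requires $F_{S_l}$ only at points whose coordinates outside $S\cap S_l$ belong to the unshifted lists. For each $l$, all such points lie in one set of size at most $\binom ktb^tw^{k-t}$ that does not depend on $S$. Thus $n(2w)^kb^t$ reads suffice to compute the entire family $\psi$.

Define the gain $G_S=\langle(\psi_S-p_S)R_S\rangle$, and regard $S$ as $S_i$. If $i$ is not clean, then $G_S=0$ and $W_i=W_{i-1}$. If $i$ is clean, then
$$\langle\psi_SR_S\rangle=\mathbb E_z\frac{W_i(A^z)}{W_{i-1}(A^z)},\qquad\langle p_SR_S\rangle\le\langle F_S\rangle\le1+2\gamma .$$
For fixed sets and fixed $z$, the array $A^z$ is uniform. Since $x-1\ge\log x$, in both cases
$$\mathbb E_AG_S\ge\mathbb E_A\log\frac{W_i(A)}{W_{i-1}(A)}-2\gamma .$$
Average over $i$ and the sets, with $S\sim\sigma$. The logarithms telescope, and (4) gives
$$\mathbb E\,G_S\ge\frac{\mathbb E\log W_n(A)-2}{n}\ge\frac14H(f,p)^2-\frac{4+2d\log w}{n}.\tag{5}$$

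**Step 3: greedy mixing.** Set
$$\lambda=\frac1{2n^3w^{2k}},\qquad M=\Big\lceil\frac{2n\log(2w^k)}\lambda\Big\rceil .$$
Start from $p^0_S\equiv1$. In round $\ell$, construct $\psi^\ell$ from $p^\ell$ with fresh coins, and put $p^{\ell+1}=(1-\lambda)p^\ell+\lambda\psi^\ell$. Output $p^\ell$ for a uniform $\ell\in\{0,\dots,M-1\}$.

Consider the potential $\Psi(p)=\mathbb E_S\langle F_S\log(p_S+\gamma)\rangle$. It starts nonnegative and never exceeds $2\log(2w^k)$. The function $x=\lambda(\psi_S-p_S)/(p_S+\gamma)$ satisfies $|x|\le\lambda nw^k\le1/2$, so $\log(1+x)\ge x-x^2$. Hence
$$\Psi(p^{\ell+1})-\Psi(p^\ell)\ge\lambda\,\mathbb E_SG^\ell_S-2\lambda^2n^2w^{2k}=\lambda\big(\mathbb E_SG^\ell_S-1/n\big).$$
Summing over rounds shows that the average gain is at most $2/n$. By (5) and $d\log w\ge8$, the output satisfies
$$\mathbb E\,H(f,p)^2\le\frac{24+8d\log w}{n}\le\frac{12d\log w}{n}=\frac{\varepsilon^2}8.\tag{6}$$
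The number of reads is at most
$$Mn(2w)^kb^t\le5n^5w^{3k}(2w)^kb^t\le b^tw^{7k}.\qquad∎$$

**Running time.** Each round enumerates $S$, $z$ and $u$. To keep numbers short, round the values of $\psi_S$ up or down to multiples of $1/(2n^2)$, preserving their mean. Since $\langle R_S\rangle\le2n$, this changes each gain by at most $1/n$. It replaces $24$ by $28$ in (6), and the conclusion still holds. The time is then polynomial in $b^kw^d$ and the bit length of the values read.

**Proof of Theorem 4.4(b).** Let $\Theta$ be a finite set of $L$-spread laws with pairwise distances greater than $\varepsilon$. For each member, run the algorithm on $F_S=(\lceil nf_S\rceil+1)/n$. This satisfies (3), and each read has at most $nL^k+2\le w^k$ possible answers.

By Markov's inequality, the output is within $\varepsilon/2$ of that member with probability at least $1/2$. Some fixed choice of coins therefore succeeds for at least half of $\Theta$. Two successful members cannot give the same answers, since they would then be within $\varepsilon$ of each other. Thus
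$$\log|\Theta|\le\log2+b^tw^{7k}k\log w\le b^tw^{8k}.$$
A maximal such set is the required $\mathcal N$. ∎

## C Proofs of Spoofing

For a family $\mathcal G$ of functions, write $\|\nu-\mu\|_{\mathcal G}=\max_{g\in\mathcal G}|\nu(g)-\mu(g)|$. We use Hoeffding's maximal inequality in the following form. If each of $B$ random variables is a centered average of $\ell$ independent $[-1,1]$-valued terms, then their expected maximum is at most $\sqrt{2\log B/\ell}$.

The released rows need not be independent. The first lemma shows that, to a bounded family of tests, they look like a member of $\Gamma$. It holds for every $P$ and any number of columns.

**Lemma C.1.** *Let $\mathcal G$ be a finite nonempty family of functions $\Omega^d\to[-1,1]$, independent of $\mathbf X$, and put*
$$\zeta=\max_{\|\mathbf Y-\mathbf X\|_\infty\le r}\ \min_{\mu\in\Gamma}\|\nu_{\mathbf Y}-\mu\|_{\mathcal G}.$$
*If $\tau\in(0,1]$ and $N\ge128\,\tau^{-4}d\log q\,\log(2|\mathcal G|)$, then $\mathbb E\zeta\le\tau$.*

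*Proof.* Let $g^+(x)=\max_{\|y-x\|_\infty\le r}g(y)$. Then $\max_{\mu\in\Gamma}\mu(g)=P(g^+)$. By the minimax theorem,
$$\min_{\mu\in\Gamma}\|\nu_{\mathbf Y}-\mu\|_{\mathcal G}=\max_{g\in\operatorname{conv}(\pm\mathcal G)}\big[\nu_{\mathbf Y}(g)-P(g^+)\big].$$

Fix such a $g$. Let $\hat g$ be the average of $\ell=\lceil8d\log q/\tau^2\rceil$ independent random members of $\pm\mathcal G$, each with mean $g$. A ball of radius $r$ has at most $q^d$ points, so $\mathbb E\hat g^+(x)\le g^+(x)+\tau/2$ for every $x$. Also $\nu_{\mathbf Y}(\hat g)\le\nu_{\mathbf X}(\hat g^+)$. It follows that
$$\zeta\le\frac\tau2+\max_{\hat g}\,(\nu_{\mathbf X}-P)(\hat g^+),$$
where $\hat g$ ranges over at most $(2|\mathcal G|)^\ell$ averages. The expectation of this maximum is at most $\sqrt{2\ell\log(2|\mathcal G|)/N}\le\tau/2$. ∎

Next we turn the net of Theorem 4.4 into tests. For each pair $\pi,\pi'\in\mathcal N$, define
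$$\phi_S=\frac{\pi_S-\pi'_S}{\pi_S+\pi'_S},\qquad\phi(y)=\mathbb E_{S\sim\sigma}\,\phi_S(y_S),$$
with $0/0=0$. Let $\Phi$ be the family of these functions $\phi$. It has at most $|\mathcal N|^2$ members, all with values in $[-1,1]$.

**Lemma C.2.** *All $L$-spread laws $\mu,\mu'$ satisfy $H(\mu,\mu')\le7\varepsilon+\|\mu-\mu'\|_\Phi^{1/2}$.*

*Proof.* Choose $\pi,\pi'\in\mathcal N$ within $\varepsilon$ of $\mu,\mu'$ respectively, and let $\phi$ be their test. Put
$$\Delta=(\pi-\pi')(\phi)=\mathbb E_S\sum_y\big(\pi_S(y)+\pi'_S(y)\big)\phi_S(y)^2\ge H(\pi,\pi')^2 .$$
Write
$$\mu_S-\pi_S=(\sqrt{\mu_S}-\sqrt{\pi_S})^2+2\sqrt{\pi_S}\,(\sqrt{\mu_S}-\sqrt{\pi_S}).$$
Cauchy–Schwarz over $(S,y)$ gives $|(\mu-\pi)(\phi)|\le\varepsilon^2+2\varepsilon\sqrt\Delta$. The same bound holds for $\mu'$ and $\pi'$. Hence
$$\Delta\le\|\mu-\mu'\|_\Phi+2\varepsilon^2+4\varepsilon\sqrt\Delta .$$
Solving gives $\sqrt\Delta\le5\varepsilon+\|\mu-\mu'\|_\Phi^{1/2}$. The triangle inequality finishes the proof. ∎

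**Proof of Theorem 4.2.** Note that $\Lambda\ge6$. Take $n=\lceil C_1md\log\Lambda/\delta^2\rceil$. Then $w\le36C_1^2\Lambda^7$, so a sufficiently large absolute constant $C_1$ ensures
$$7\sqrt m\,\varepsilon\le\delta/2.\tag{7}$$
For $C\ge4C_1$, condition (2) gives $n\rho_t\le1/2$. Theorem 4.4 applies, and $\log|\Phi|\le b^t\Lambda^{O(k)}$.

*The forger.* It chooses $\hat\mu\in\Gamma$ minimizing $\|\nu_{\mathbf Y}-\hat\mu\|_\Phi$. It takes a coupling of $P$ and $\hat\mu$ at distance at most $r$, and applies the resulting conditional law independently to each row of $\mathbf X'$. Given $K$ and $\mathbf Y$, the forged rows are i.i.d. from $\hat\mu$. Nothing in this procedure depends on the scheme.

*Analysis.* Condition on $K$, and for any law $\mu$ put
$$\operatorname{acc}(\mu)=\mathbb E_{S\sim\sigma}\,\mathbb E_{\mathbf z\sim\mu_S^{\otimes m}}D_K(S,\mathbf z).$$
Let $\mathcal G_K$ consist of the functions
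$$y\mapsto D_K(S,z^1,\dots,z^{i-1},y_S,z^{i+1},\dots,z^m)\tag{8}$$
over all $S$, all $i$ and all values of the other rows. There are at most $d^kmb^{km}$ of them. Since $\log b\le b^t$, the family $\mathcal G=\Phi\cup\mathcal G_K$ has $\log(2|\mathcal G|)\le b^t\Lambda^{O(k)}$.

The key is independent of $\mathbf X$, so for large $C$ Lemma C.1 gives $\mathbb E\zeta\le\delta^2/(32m)$. Choose $\mu\in\Gamma$ with $\|\nu_{\mathbf Y}-\mu\|_{\mathcal G}\le\zeta$. We make three comparisons.

1. Sampling with and without replacement differ by at most $m^2/N$ in total variation. So an extract of $\mathbf Y$ is accepted with probability within $m^2/N$ of $\operatorname{acc}(\nu_{\mathbf Y})$.
2. Replacing one row at a time and using (8) gives $|\operatorname{acc}(\nu_{\mathbf Y})-\operatorname{acc}(\mu)|\le m\zeta$.
3. The choice of $\hat\mu$ gives $\|\mu-\hat\mu\|_\Phi\le2\zeta$. By (1) and Lemma C.2,
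$$|\operatorname{acc}(\mu)-\operatorname{acc}(\hat\mu)|\le\sqrt m\,H(\mu,\hat\mu)\le7\sqrt m\,\varepsilon+\sqrt{2m\zeta}.$$

Take expectations and use (7). The detection and spoofing probabilities differ by at most
$$\frac{m^2}N+\frac\delta{32}+\frac\delta2+\frac\delta4\le\delta.\qquad∎$$

**Proof of Corollary 4.3.** For the upper bound, take $\delta=1/2$. If $t=k$, then $\rho_t=0$ and (2) holds. If $t<k$, then $\log\Lambda=O(\log d)$ and $\rho_t=O(d^{-t-1})$, so (2) holds for small $c_0$. Whenever $N\ge b^t\Lambda^{Ck}$, detection probability $0.9$ therefore forces spoofing probability at least $0.4$.

For the lower bound, use Algorithm 1 with $\alpha=0.05$ and
$$N=\Big\lfloor\frac{b^t}{20m(2dL)^t}\Big\rfloor .$$
Then $\eta\le0.05$. For large $C_0$, the hypothesis of Theorem 4.1 holds and $N\ge\max\{m,\,b^t(md)^{-C_0}\}$. ∎

## D Proofs of Decoding with Queries

**Proof of Theorem 4.5.** Fix the key. Let $\mu\in\Gamma$ be the law of an embedded row, with marginal densities $f_S$. The detection probability is $\operatorname{acc}(\mu)$. Take $n$ and $\varepsilon$ as in the proof of Theorem 4.2.

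Let $B(y)$ be the ball of radius $r$ around $y\in\Omega^S$. Then
$$f_S(y)=b^kP_S(B(y))\cdot\Pr\big[Y_S=y\mid X_S\in B(y)\big],$$
with $f_S(y)=0$ if the first factor vanishes. The first factor is known and at most $L^k$. Submit $O\big(n^2L^{2k}\log(8(db)^k/\delta)\big)$ rows drawn from $P$ conditioned on $X_S\in B(y)$. By Hoeffding's inequality, this estimates $f_S(y)$ within $1/(2n)$, except with probability $\delta/(4(db)^k)$. Define $F_S(y)$ as the estimate plus $3/(2n)$.

For the analysis, imagine that these estimates are made in advance at all points. With probability at least $1-\delta/4$, they satisfy (3). The forger carries out only those that the algorithm of Theorem 4.4(a) reads. This takes $b^t\Lambda^{O(k)}\log b$ nonadaptive submissions and produces densities $p_S$.

Given $S$, the forger considers all laws that can be coupled with $P_S$ at distance at most $r$. It finds one, $\hat\mu_S$, whose $h$-distance from $p_S$ is within $\varepsilon$ of the minimum. Minimizing $h^2$ is a convex program with at most $(bq)^k$ variables. The forger applies the resulting coupling to each row of $\mathbf X'_S$.

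Since $\mu_S$ is feasible, $h(\mu_S,\hat\mu_S)\le2h(f_S,p_S)+\varepsilon$. When (3) holds, the expectation of this bound is at most $2\varepsilon$. By (1) and (7), the total loss is at most $\delta/4+2\sqrt m\,\varepsilon\le\delta$. The time bound follows from Appendix B and $w=\Lambda^{O(1)}$. ∎

**Proof of Theorem 4.6.** Condition on $K$ and $S$. Let $\nu$ be the empirical law of the rows of $\mathbf Y_S$. Apply Lemma C.1 on these $k$ columns to the functions (8) for this $S$, with $\tau=\delta/(4m)$. Here $\log(2|\mathcal G|)\le2km\log b$, so the assumed size of $N$ gives $\mathbb E\zeta\le\delta/(4m)$.

The forger fixes its rows $z^1,\dots,z^m$ in order. At step $i$, define
$$g_i(y)=\mathbb E\,D_K(S,z^1,\dots,z^{i-1},y,Z^{i+1},\dots,Z^m),$$
where the $Z^l$ are independent draws from $\nu$. Let $x'$ be row $i$ of $\mathbf X'_S$. For each of the at most $q^k$ points $y$ within distance $r$ of $x'$, the forger estimates $g_i(y)$ by averaging $\ell=\lceil2m^2k\log q/\delta^2\rceil$ independent queries. It takes $z^i$ to be the point with the largest estimate. The total number of queries is at most $mq^k\ell$, which meets the stated bound.

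The estimates are unbiased averages of $[0,1]$-valued terms. By the maximal inequality, the expectation over this step's queries satisfies
$$\mathbb E\,g_i(z^i)\ge g_i^+(x')-\sqrt{\frac{k\log q}{2\ell}}\ge g_i^+(x')-\frac\delta{2m}.$$
The row $x'$ is independent of $g_i$, so averaging over it turns $g_i^+(x')$ into $P_S(g_i^+)$. Since $g_i$ is a convex combination of functions (8), we have $P_S(g_i^+)\ge\nu(g_i)-\zeta$.

Put $v_0=\nu(g_1)$ and $v_i=g_i(z^i)$. Then $\nu(g_i)=v_{i-1}$, and so
$$\mathbb Ev_i\ge\mathbb Ev_{i-1}-\frac{3\delta}{4m}.$$
The value $v_m$ is the acceptance probability of the forgery. The value $v_0$ is within $m^2/N\le\delta/4$ of the acceptance probability of an extract. Summing over $i$ and averaging over $K$ and $S$ completes the proof. ∎
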